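# Exact Gradients from Finite Teaching Signals Require Backpropagation or Holomorphy

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation (BP) obtains exact gradients from error signals of finite size because it transmits them linearly. Holomorphic equilibrium propagation (hEP) achieves the same with nonlinear neurons, provided that they are complex-valued and holomorphic. This raises the question of whether a more plausible neuron model could do so too. Here we answer it for all real-analytic neuron models with finitely many compartments. We prove that a local rule can recover exact gradients from nudged equilibria, with bounded amplification of measurement errors, if and only if the neuron contains a linear channel that runs BP or a holomorphic channel that runs hEP. The rule may be nonlinear, know every weight, and observe the response to every teaching signal. Among memoryless neurons, none with one compartment is exact, precisely two with two compartments are, and no energy-minimizing neuron is, whatever its number of compartments. The proof rests on a Weierstrass theorem for arbitrary finite-dimensional real algebras.

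## 1 Introduction

Backpropagation (BP) [1] assigns credit through a linear backward pass. Biological and physical neurons are nonlinear, so many alternatives to BP encode errors in changes of the ordinary neuronal activity [2]. Equilibrium propagation (EP) [3] is the standard example. It nudges the output of a network and reads the gradient from the response of each neuron. The result is exact only for a vanishing nudge, and a vanishing response cannot be measured.

Laborieux and Zenke [4] found a way around this conflict. If the neurons are holomorphic and the nudge travels around a circle in the complex plane, one Fourier coefficient of the response is the exact gradient. They also named the need for complex, holomorphic neurons as a main obstacle to a biological interpretation. Their result leaves open whether this need is real. Dendritic compartments, a different waveform or a nonlinear plasticity rule might achieve the same by other means.

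We show that, for analytic neurons at equilibrium, there are no other means. Our main contributions are:

- We characterize the neuron models that admit an exact local rule. They are those containing a linear or a holomorphic channel (Theorem 1). A constant nudge or a single sinusoid therefore succeeds whenever any protocol does.
- For every other model, we construct networks in which no fixed measurement precision reveals even the sign of a gradient of size one.
- We list the exact memoryless neurons with at most two compartments and rule out all energy-minimizing neurons. We also show that only BP is exact with finitely many phases (Section 4).
- We prove the underlying approximation theorem for finite-dimensional real algebras with arbitrary multilinear operations (Theorem 2).

## 2 Background and previous work

**Gradients at equilibrium.** Let $\sigma:\mathbb R\to\mathbb R$ be continuously differentiable and not affine. A network has symmetric weights $W$ with zero diagonal, biases $b$ that include the input, and a free equilibrium

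$$x=W\sigma(x)+b. \tag{1}$$

Put $G=\operatorname{diag}(\sigma'(x_i))$ and assume that $I-WG$ is invertible. The loss is $\mathcal L=\ell(\sigma(x))$, and $c=\nabla\ell(\sigma(x))$ is the output error. Implicit differentiation gives

$$\delta=WG\delta+c,\qquad g_i:=\frac{\partial\mathcal L}{\partial b_i}=\sigma'(x_i)\delta_i,\qquad \frac{\partial\mathcal L}{\partial w_{ij}}=g_i\sigma(x_j)+g_j\sigma(x_i). \tag{2}$$

Recurrent BP [5] solves the linear equation for $\delta$ in a dedicated pathway.

**Classic and holomorphic EP.** EP adds a nudge $\beta c$ to the right side of Eq. (1), so that $\delta=\mathrm dx/\mathrm d\beta$ at $\beta=0$. One-sided differences [3], centered differences [6] and real sinusoids [7] estimate this derivative with a bias. For holomorphic $\sigma$, hEP evaluates it exactly by Cauchy's formula [4, 8].

We hold $c$ at its free value during nudging. For a linear loss this agrees with re-evaluating it, and all our counterexamples have linear losses.

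## 3 Theoretical results

**Neuron models.** We let a neuron carry $d$ real signals, called compartments, and process them in any analytic way. A synapse multiplies all $d$ signals by its weight. Let $V=\mathbb R^d$, and let $B\subset V$ be the open ball of radius $\rho$ about zero.

**Definition 1.** A *neuron model* is a family of real-analytic maps $h_x:B\to V$, indexed by $x\in\mathbb R$, with $h_x(0)=0$. We assume that one constant $\Lambda$ bounds $|\sigma'|$ and the Lipschitz constants of all $h_x$.

Here $h_x(u)$ is the change in the output of a neuron with free state $x$ when its input changes by $u$. The dependence on $x$ is arbitrary, so the neuron may store its free state. We call the model *memoryless* if

$$h_x(u)=\Sigma(xe+u)-\sigma(x)e$$

for a vector $e\neq0$ and a single analytic activation $\Sigma$ on $\mathbb Re+B$. Classic EP has $\Sigma=\sigma$, and hEP has $\Sigma(x+\mathrm iy)=\sigma(x+\mathrm iy)$.

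Fix $0<r<\rho$, and let $K\subset V$ be the closed ball of radius $r$. A teaching signal $\beta\in K$ changes the neuronal inputs by amounts $u_i$ satisfying

$$u_i=\sum_j w_{ij}h_{x_j}(u_j)+c_i\beta. \tag{3}$$

A network is *admissible* if Eq. (3) has a continuous solution $\beta\mapsto u(\beta)$ on $K$, with $u(0)=0$, along which its Jacobian in $u$ is invertible. This solution is unique, and it is analytic in the interior of $K$. We write $\|f\|=\sup_K|f|$.

Fix also $0<\kappa<(1-r/\rho)/\Lambda$, as small as desired. A network is *weak* if $\sum_j|w_{ij}|<\kappa$ for all $i$ and $c$ has a single nonzero entry, equal to $\pm1$. The right side of Eq. (3) is then a contraction of the set $\max_i|u_i|\le r/(1-\Lambda\kappa)$. Weak networks are therefore admissible, and their responses depend continuously on $W$, uniformly on $K$.

**Local rules.** A *rule* for neuron $i$ is any real function $R$ of $W,b,x,i,c_i$ and a recording $\tilde u:K\to V$ of $u_i$. It knows the whole network and the neuron's response to every teaching signal, which covers all adaptive schedules. The output errors of the other neurons reach it only through the recording.

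**Definition 2.** A rule is *exact* on a class of networks if there is a constant $C$ such that

$$|R-g_i|\le C\,\|\tilde u-u_i\|$$

for every network in the class, every neuron $i$ and every recording $\tilde u$.

An exact rule returns the gradient when the recording is clean. The constant $C$ expresses that the teaching signal is finite. A difference quotient with step $a$ amplifies errors by $1/a$, so the limit $a\to0$ is excluded. In contrast, any unbiased rule that integrates a fixed Lipschitz function of the activity against a bounded kernel is exact.

It suffices to treat biases. By Eq. (2), rules for $g_i$ and $g_j$ give the weight gradient. Conversely, a synapse of weight zero between $i$ and an isolated neuron $j$ with $c_j=0$ has gradient $g_i\sigma(x_j)$ and sees no signal other than $u_i$.

**Two mechanisms for exact gradients.** A channel is a part of the neuron's signal that obeys closed equations of its own.

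**Definition 3.** A *channel* consists of a subspace $S\subset V$, a surjective real-linear map $P:S\to Z$, and maps $k_x:P(S\cap B)\to Z$, such that

$$h_x(u)\in S,\qquad Ph_x(u)=k_x(Pu)\qquad(x\in\mathbb R,\ u\in S\cap B).$$

It is *linear* if $Z=\mathbb R$ and $k_x(y)=\sigma'(x)y$. It is *holomorphic* if $Z=\mathbb C^m$, every $k_x$ is holomorphic, and there are $v\in Z$ and a complex-linear functional $\lambda$ with

$$\lambda\big(k_{x_1}'(0)\cdots k_{x_n}'(0)\,v\big)=\sigma'(x_1)\cdots\sigma'(x_n)\qquad\text{for all }n\ge0,\ x_1,\dots,x_n. \tag{4}$$

For $m=1$, Eq. (4) says that $\lambda(v)=1$ and $k_x'(0)=\sigma'(x)$. The next lemma carries BP and the argument of [4] over to channels.

**Lemma 1 (Channels give exact gradients).** *Consider an admissible network.*

*For a linear channel, choose $\beta\in S\cap K$ with $P\beta=a>0$. Then $\delta_i=Pu_i(\beta)/a$.*

*For a holomorphic channel, choose $v_1,v_2\in S$ with $Pv_1=v$ and $Pv_2=\mathrm iv$. Choose $a>0$ such that $\beta(t)=a(v_1\cos t+v_2\sin t)$ stays in $K$. Then*

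$$\delta_i=\frac1{2\pi a}\int_0^{2\pi}\lambda Pu_i(\beta(t))\,e^{-\mathrm it}\,\mathrm dt. \tag{5}$$

*Proof.* The Jacobian of Eq. (3) at zero preserves the subspace on which all $u_i\in S$. It is invertible on this subspace and on its quotient under $P$. The implicit function theorem gives $u_i(\beta)\in S$ for small $\beta\in S$. Analyticity and continuity extend this to $S\cap K$.

For a linear channel, applying $P$ to Eq. (3) gives the equation for $\delta$ with $ac$ in place of $c$.

For a holomorphic channel, put $y_i(\zeta)=Pu_i(v_1\operatorname{Re}\zeta+v_2\operatorname{Im}\zeta)$. Then

$$y_i=\sum_jw_{ij}k_{x_j}(y_j)+c_i\zeta v.$$

By the holomorphic implicit function theorem, $y$ is holomorphic near zero. Being real-analytic, it is holomorphic on $|\zeta|<a$. The right side of Eq. (5) therefore equals $\lambda y_i'(0)$.

Let $\mathbf A$ have blocks $w_{ij}k'_{x_j}(0)$, and apply $\lambda$ blockwise. By Eq. (4), the rational functions $\lambda(I-t\mathbf A)^{-1}(c\otimes v)$ and $(I-tWG)^{-1}c$ have the same Taylor series at $t=0$. They agree at $t=1$, which gives $\lambda y'(0)=\delta$. ∎

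**There is no third mechanism.** Our main result is the converse of Lemma 1.

**Theorem 1 (Classification of exact neuron models).** *For any neuron model, the following are equivalent.*

1. *The model has a linear or a holomorphic channel.*
2. *Some rule is exact on all admissible networks.*
3. *Some rule is exact on weak networks.*

*If these conditions fail, then for every $\nu>0$ there is an admissible network with stable equilibria that contains a neuron with*

$$c_i=0,\qquad \|u_i\|\le\nu,\qquad g_i\ge1.$$

We call a model *exact* if it satisfies these conditions. Stability refers to iterating Eqs. (1) and (3).

Reversing the sign of the loss replaces $u_i(\beta)$ by $u_i(-\beta)$ and $g_i$ by $-g_i$. In the last statement, the zero recording is therefore compatible with both signs of the gradient at precision $\nu$.

To prove the theorem, we build a circuit that passes the gradient and suppresses every finite teaching signal. We first design it in the algebra formed by the Taylor coefficients of the neuron.

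**A Weierstrass theorem for algebras.** By an *algebra* we mean a finite-dimensional real vector space with any family of multilinear operations, each taking at least one argument. No associativity, unit or involution is assumed.

A *section* is a quotient of a subalgebra by one of its ideals. It is *null* if all operations with at least two arguments vanish on it. It is *complex* if it has a complex structure for which all operations are complex-multilinear.

A *term* is a formal expression built from variables and operations. Its *degree* is the number of occurrences of variables. A *polynomial* is a real linear combination of terms in one variable $z$.

**Theorem 2 (Approximation without linear terms).** *The identity map of an algebra can be approximated uniformly on compact sets by polynomials whose terms all have degree at least two if and only if the algebra has no nonzero null or complex section.*

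For $\mathbb R$ with its usual product, this follows from Weierstrass's theorem. The general proof is in Appendix A.2.

**From algebras to networks.** Make $V$ an algebra with the operations $T_{x,n}=D^nh_x(0)$, for $x\in\mathbb R$ and $n\ge1$. Define the *slope* of a polynomial by linearity and the rules

$$\operatorname{sl}(z)=1,\qquad \operatorname{sl}(T_{x,1}p)=\sigma'(x)\operatorname{sl}(p),\qquad \operatorname{sl}\big(T_{x,n}(p_1,\dots,p_n)\big)=0\quad(n\ge2).$$

The value of a polynomial describes what a circuit does to a teaching signal. Its slope describes what the same circuit does to the gradient.

**Lemma 2 (Small polynomials of slope one).** *If the model has neither a linear nor a holomorphic channel, then every compact subset of $V$ admits polynomials of slope one that are arbitrarily small on it.*

**Lemma 3 (Weak networks realize polynomials).** *Fix $x_0$ with $\gamma=\sigma'(x_0)\ne0$. For every polynomial $p$ and every $\varepsilon>0$, there are a weak network and real numbers $\alpha_j$ with*

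$$\Big\|\sum_j\alpha_jh_{x_j}(u_j)-p\circ h_{x_0}\Big\|<\varepsilon,\qquad \Big|\sum_j\alpha_jg_j-\gamma\operatorname{sl}(p)\Big|<\varepsilon.$$

The proofs are in Appendices A.3 and A.4. Whenever we add neurons or weights, we set $b=x-W\sigma(x)$, so that the free states keep their prescribed values.

*Proof of Theorem 1.* Extend $P$ linearly to $V$, multiply the formulas of Lemma 1 by $\sigma'(x_i)$, and take real parts. This shows that 1 implies 2. Clearly 2 implies 3.

Suppose that 1 fails, and let $0<\nu<\rho$. Lemmas 2 and 3, followed by a rescaling of $\alpha$, give a weak network with

$$\Big\|\sum_j\alpha_jh_{x_j}(u_j)\Big\|<\nu,\qquad \gamma\sum_j\alpha_jg_j=2. \tag{6}$$

Add a probe neuron $*$ with free state $x_0$ and $c_*=0$, joined to each neuron $j$ with weight $t\alpha_j$. As $t\downarrow0$, the function $u_*/t$ converges uniformly to the first sum in Eq. (6), and $g_*/t\to2$. For small $t$ the network is weak, $g_*>0$, and $\|u_*\|\le\nu g_*$.

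Give a rule the zero recording. It returns the same number for the losses $\ell$ and $-\ell$, so in one case its error is at least $g_*$. Exactness would imply $g_*\le C\nu g_*$, which is false for small $\nu$. Hence 3 fails.

The last statement follows by attaching one probe to many copies of the network in Eq. (6). The details are in Appendix A.5. ∎

## 4 Applications

Theorem 1 reduces a question about all networks and all rules to a calculation on one neuron.

**Two compartments allow precisely two exact neurons.**

**Corollary 1.** *No memoryless model with $d=1$ is exact. A memoryless model with $d=2$ is exact if and only if, in suitable linear coordinates with $e=(1,0)$,*

$$\Sigma(x,y)=\big(\sigma(x),\,\sigma'(x)y\big)\qquad\text{or}\qquad\Sigma(x+\mathrm iy)=\sigma(x+\mathrm iy).$$

*Proof.* Suppose that a linear channel has $e\in S$. For $w\in S$ and small $t$,

$$\sigma'(x+t)Pw=P\,Dh_{x+t}(0)w=P\,Dh_x(te)w=\sigma'(x)Pw.$$

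This makes $\sigma$ affine, so in fact $e\notin S$. A holomorphic channel needs $d\ge2$. This settles $d=1$.

For $d=2$, a linear channel is a line $\mathbb Rv$ not containing $e$, and $h_x(yv)=\sigma'(x)yv$. This gives the first formula for small $y$, and analyticity gives it throughout. A holomorphic channel has $S=V$, and $P$ is an isomorphism onto $\mathbb C$. Normalizing $Pe=1$ gives the second formula. Conversely, the two formulas exhibit these channels. ∎

The first neuron is that of BP and the second is that of hEP.

**Energy-minimizing neurons are never exact.** Suppose that neurons with states $s_i\in V$ minimize an energy

$$\sum_i\Phi(s_i)-\tfrac12\sum_{i,j}w_{ij}\langle s_i,s_j\rangle-\sum_i\langle b_ie+c_i\beta,\,s_i\rangle .$$

Their activation is $\Sigma=(\nabla\Phi)^{-1}$, which has a symmetric Jacobian.

**Corollary 2.** *A memoryless model whose Jacobian $D\Sigma$ is symmetric for some positive definite inner product is not exact, whatever the value of $d$.*

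*Proof.* The forms $\langle T_{x,n}(u_1,\dots,u_n),u_0\rangle$ are symmetric in all their arguments. Suppose there is a linear or holomorphic channel. Then $\ker P$ is an ideal of the subalgebra $S$. By symmetry, $A=S\cap(\ker P)^\perp$ is a subalgebra, and $P$ identifies it with $Z$. For $u,w\in A$,

$$\partial_x\langle T_{x,1}u,w\rangle=\langle T_{x,2}(e,u),w\rangle=\langle T_{x,2}(u,w),e\rangle. \tag{7}$$

In a linear channel, $T_{x,1}=\sigma'(x)$ and $T_{x,2}=0$ on $A$. Hence $\sigma''=0$.

In a holomorphic channel, let $J$ be multiplication by $\mathrm i$ on $A$. It commutes with $T_{x,1}$, and $T_{x,2}(Ju,Jw)=-T_{x,2}(u,w)$. Adding Eq. (7) for $(u,w)$ and $(Ju,Jw)$ shows that

$$\langle T_{x,1}u,w\rangle+\langle JT_{x,1}u,Jw\rangle$$

does not depend on $x$. Since $\langle\cdot,\cdot\rangle+\langle J\cdot,J\cdot\rangle$ is an inner product, $T_{x,1}|_A$ does not depend on $x$ either. By Eq. (4), $\sigma'$ is constant. Both cases contradict the assumption that $\sigma$ is not affine. ∎

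Equation (7) gives the physical reason. In a reciprocal neuron, if the activity gates the teaching signal, then the teaching signal shifts the activity. The corollary covers coordinatewise activations and saturating phasor neurons $\Sigma(\zeta)=\zeta\,\varphi(|\zeta|^2)$ with real $\varphi$. It also covers dyadic neurons of the kind used in [9], which transmit the half-sum and half-difference of $\sigma(x+y)$ and $\sigma(x-y)$. It does not cover hEP, whose equilibria are saddles of the real part of its energy.

**Finitely many phases force backpropagation.**

**Corollary 3.** *A model admits a rule that is exact on weak networks and reads only a fixed finite set of teaching values if and only if it has a linear channel.*

*Proof.* With a linear channel, one value suffices by Lemma 1. Suppose there is none.

For each $v\in V$, some polynomial $p_v$ of slope one vanishes at $v$. Otherwise $p(v)\mapsto\operatorname{sl}(p)$ would be a well-defined nonzero functional on the subalgebra generated by $v$, and Lemma 4 below would give a linear channel.

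Slopes multiply under composition, and polynomials vanish at zero. If $q$ has slope one and vanishes on a finite set, then $p_{q(v)}\circ q$ has slope one and vanishes also at $v$. Given $\beta_1,\dots,\beta_N$, we thus obtain a polynomial of slope one that vanishes at every $h_{x_0}(\pm\beta_l)$.

Lemma 3 and the probe construction now make $\max_l|u_*(\pm\beta_l)|/g_*$ arbitrarily small. Set the recording to zero at these points and compare $\ell$ with $-\ell$ as before. ∎

**Other exact neurons exist for $d\ge3$.** An example is $\Sigma(x,\zeta)=(\sigma(x),\sigma'(x)\tanh\zeta)$ on $\mathbb R\times\mathbb C$, with logistic $\sigma$ and $\rho=1$. Its error pathway is nonlinear, yet Eq. (5) gives the exact gradient, and teaching through $\zeta$ leaves the prediction unchanged.

## 5 Discussion

We have shown that the holomorphy assumed by Laborieux and Zenke [4] cannot be traded for more compartments, other waveforms or more elaborate plasticity. An analytic neuron that learns exact gradients from finite signals without running BP must contain a complex structure, even if it is described entirely by real variables.

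The closest work on physical learning is that of Bösch et al. [10]. They give sufficient conditions for a device to compute its own gradient, using finite signals in linear systems and infinitesimal ones in nonlinear systems. Theorem 1 gives a necessary and sufficient condition for finite signals in nonlinear networks of the form (3). Litman [11] shows that finite-nudge EP in thermal networks follows the exact gradient of a free-energy contrast. That objective differs from $\mathcal L$, so the two results are compatible.

Holomorphic and affine maps also occur among the exceptions to universal approximation by complex-valued networks [12, 13]. Those theorems concern $d=2$ with complex weights and arbitrary complex biases. Here the weights are real and symmetric, and the extra compartments have no adjustable biases. Failure of universality is also much weaker than exactness. A coordinatewise activation with real weights is neither universal nor exact.

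Several tools in our proofs are borrowed. Alternating polynomials absorb traces by an observation of Razmyslov and Zubrilin [14, 15]. The gluing step follows the localization argument for modules of continuous functions [16]. Passing to the image of a minimal idempotent is modeled on [17], and extracting Taylor coefficients with small weights goes back at least to [18].

Our results have limits. They concern deterministic analytic neurons at equilibrium, coupled by linear synapses. They do not classify spiking, stochastic or nonsmooth models. Exactness is required for all connectivities, and a restricted architecture could admit further exact neurons. The networks in the last statement of Theorem 1 are large and have many outputs. For weak networks we prove that the amplification of errors is unbounded, but give no rate. Approximate gradients may well suffice for learning, and quantifying their cost for a given neuron is a natural next step.

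## A Theoretical proofs

### A.1 Algebraic background

A *subalgebra* is a subspace closed under all operations. An *ideal* is a subspace that contains the value of an operation whenever it contains one of the arguments. A term is *multilinear* in given variables if each of them occurs exactly once.

We use three standard facts about associative real algebras [19].

- **(F1) Schur and Jacobson.** The commutant of a finite-dimensional simple module is a division algebra. Either it contains $J$ with $J^2=-1$, or it is $\mathbb R$ and the algebra induces every linear endomorphism of the module.
- **(F2) Characters.** Two finite-dimensional modules with the same trace function have the same composition factors.
- **(F3) Idempotents.** In a finite-dimensional algebra, an element is either nilpotent or has a polynomial without constant term that is a nonzero idempotent. An ideal consisting of nilpotent elements is nilpotent.

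Analyticity turns statements about Taylor coefficients into channels.

**Lemma 4.** *Let $S$ be a subalgebra of $V$, and let $P:S\to Z$ be a linear surjection through which all $T_{x,n}$ descend. Then $(S,P)$ defines a channel, and the derivatives of $k_x$ at zero are the descended operations. The maps $k_x$ are analytic. They are holomorphic if these operations are complex-multilinear.*

*Proof.* Near zero in $S$, the Taylor series shows that $h_x$ takes values in $S$ and that $Ph_x$ has zero derivative along $\ker P$. Both identities extend to $S\cap B$ by analyticity. The fibers of $P$ in $S\cap B$ are convex, so $Ph_x=k_xP$ for some map $k_x$. Local affine right inverses of $P$ show that $k_x$ is analytic. In the complex case it satisfies the Cauchy–Riemann equations near zero, and hence on its convex domain. ∎

### A.2 Proof of Theorem 2

The approximation property passes to sections. On a null section, the polynomials in question vanish. On a complex section, they are holomorphic with zero derivative at the origin. In neither case can they approximate the identity of a nonzero space.

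Conversely, let $U$ have no nonzero null or complex section. Choose an inner product whose unit ball contains the given compact set.

Let $\mathcal F$ be the space of polynomials, and let $\mathcal F_2$ be the span of its terms of degree at least two. Let $\mathcal M$ be the span of the terms in $z$ and $y$ that contain $y$ exactly once. Substitution for $y$ makes $\mathcal M$ a unital associative algebra acting on $\mathcal F$. Given a section $A$ and $a\in A$, setting $z=a$ makes $A$ an $\mathcal M$-module, and $p\mapsto p(a)$ is a module map.

**Step 1: sections form a compact family.** Realize the section $S/I$ as $S\cap I^\perp$, with each operation followed by orthogonal projection. The conditions that $S$ be a subalgebra and $I$ an ideal of $S$ are closed. The pairs $(S,I)$ therefore form a compact subset of a finite union of products of Grassmannians, and each operation depends continuously on the pair. Subalgebras and quotients of sections, with their induced and quotient norms, are again sections.

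**Step 2: homomorphisms are uniformly bounded.** *There is $C_0\ge1$ such that every homomorphism from a subalgebra of a product of two sections into a section has norm at most $C_0$.* Products carry the maximum norm.

Suppose that such homomorphisms $\phi_l$ have $\|\phi_l\|\to\infty$, and put $\psi_l=\phi_l/\|\phi_l\|$. Along a subsequence, the sections, the domains and the maps $\psi_l$ converge. The limit $\psi$ is nonzero. For each operation $T$ with $n$ arguments,

$$T(\psi_la_1,\dots,\psi_la_n)=\|\phi_l\|^{1-n}\,\psi_lT(a_1,\dots,a_n).$$

In the limit, the image of $\psi$ is invariant under the unary operations, and all other operations vanish on it. It is a nonzero null section, a contradiction.

**Step 3: sections with a smallest ideal.** Call a pair $(A,a)$ *regular* if $a$ generates the section $A$ and $A$ has a smallest nonzero ideal $N$. We claim the following for a regular pair with $\dim A=k$.

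- **(a)** Some linear combination of terms that contain $z$ and are multilinear in $y_1,\dots,y_k$ has a nonzero antisymmetrization on $A$ at $z=a$.
- **(b)** The isomorphism class of the $\mathcal M$-module $N$ determines the set $\{p\in\mathcal F:p(a)=0\}$.

Since $a$ generates $A$, fixing all but one argument of an operation gives a map induced by $\mathcal M$. The submodules of $A$ are thus its ideals, and $N$ is a simple module. An element $J$ of its commutant with $J^2=-1$ would make $N$ a complex section. By (F1), $\mathcal M$ induces all of $\operatorname{End}(N)$.

Since $N$ is not null, $T(n_1,\dots,n_m)\ne0$ for some operation with $m\ge2$ and some $n_j\in N$.

Let $E$ be the space of maps $A\to N$ induced by $\mathcal M$, and let $Q$ be their common kernel. The space $E$ is closed under left multiplication by $\operatorname{End}(N)$, so $E=\operatorname{Hom}(A/Q,N)$. It is closed under right multiplication by $\mathcal M$, so $Q$ is an ideal. The map $T(\cdot,n_2,\dots,n_m)$ belongs to $E$ and does not kill $n_1$. Hence $Q$ does not contain $N$, which forces $Q=0$. Thus $\mathcal M$ induces every linear map $A\to N$.

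Choose $n_0\in N$ and a covector $\xi$ on $A$ with $\xi(n_0)=1$. Compose the inputs and the output of $T(\cdot,\cdot,n_3,\dots,n_m)$ with suitable linear maps $A\to N$. This expresses the product

$$y\ast y'=\xi(y)\xi(y')\,n_0$$

by terms multilinear in $y,y'$, evaluated at $z=a$. For a basis $\xi_1,\dots,\xi_k$ of covectors, put $L_j=\xi_j(\cdot)n_0$. Then

$$(\cdots((n_0\ast L_1y_1)\ast L_2y_2)\cdots)\ast L_ky_k=\xi_1(y_1)\cdots\xi_k(y_k)\,n_0 .$$

Its antisymmetrization is $\det(\xi_i(y_j))\,n_0$. Every term contains $z$, because $n_0$ is a polynomial in $a$. This proves (a).

If $p(a)\ne0$, some $L\in\mathcal M$ maps $p(a)$ to $n_0$, and then $(Lp(a))\ast n_0\ne0$. Consequently, $p(a)=0$ if and only if the element $t(z;p,y)$ of $\mathcal M$ annihilates $N$ for every term $t(z;y',y)$ multilinear in $y',y$. This proves (b).

**Step 4: induction on the dimension.** We prove the following statement for $k=0,\dots,\dim U$.

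> For every $\varepsilon>0$, some $p\in z+\mathcal F_2$ satisfies $|p(a)|\le\varepsilon$ for all sections $A$ with $\dim A\le k$ and all $a\in A$ with $|a|\le1$.

The case $k=0$ is trivial, and $k=\dim U$ gives the theorem. Let $p$ satisfy the statement for $k-1$ and $\varepsilon$. Let $X$ be the compact space of pairs $(A,a)$ with $\dim A=k$ and $|a|\le1$.

Let $\mathcal C\subset\mathcal F_2$ be the span of the polynomials

$$f(p_1,\dots,p_k)=\sum_{\varpi\in\mathfrak S_k}\operatorname{sgn}(\varpi)\;t(z;p_{\varpi(1)},\dots,p_{\varpi(k)}),$$

where $p_j\in\mathcal F$ and the term $t$ contains $z$ and is multilinear in its other $k$ variables. This is an $\mathcal M$-submodule of $\mathcal F$. Its elements vanish on all sections of dimension less than $k$. It therefore suffices to find $q\in\mathcal C$ with $|p-q|\le3C_0\varepsilon$ on $X$.

An alternating $k$-linear map on a $k$-dimensional space is a determinant times a fixed vector. At every point of $X$, and for every $L\in\mathcal M$, we thus have

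$$\sum_{j=1}^kf(p_1,\dots,Lp_j,\dots,p_k)(a)=\operatorname{tr}(L|_A)\;f(p_1,\dots,p_k)(a). \tag{8}$$

As a space of functions on $X$, $\mathcal C$ is therefore closed under multiplication by the continuous real functions $\tau_L(A,a)=\operatorname{tr}(L|_A)$.

At a point that is not regular, there are two possibilities. If $a$ lies in a proper subalgebra, then $\mathcal C$ vanishes at $a$ and $|p(a)|\le\varepsilon$. Otherwise $A$ has two distinct minimal nonzero ideals, and it embeds in the product of the two quotients. Then $\mathcal C$ again vanishes at $a$, and Step 2, applied to the inverse of the embedding, gives $|p(a)|\le C_0\varepsilon$.

At a regular point, passing to $A/N$ gives $\operatorname{dist}(p(a),N)\le\varepsilon$ and $\mathcal C(a)\subset N$. By (a), $\mathcal C(a)$ is a nonzero submodule, so $\mathcal C(a)=N$.

**Step 5: approximation on one fiber.** Let $\tau=(\tau_L)_{L\in\mathcal M}:X\to\mathbb R^{\mathcal M}$, and fix a fiber of $\tau$. By (F2), all modules in this fiber have the same composition factors. The ideals $N$ at its regular points therefore fall into at most $k$ isomorphism classes. Choose one regular point $(A_j,a_j)$ for each class, with smallest ideal $N_j$.

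The image of the evaluation map $\mathcal C\to\bigoplus_jN_j$ is a submodule that projects onto each summand. The summands are simple and pairwise nonisomorphic, so this map is surjective. Hence some $q\in\mathcal C$ satisfies $|(p-q)(a_j)|\le\varepsilon$ for all $j$.

Let $(A,a)$ be any regular point of the fiber, with $N\cong N_j$. By (b), the same polynomials vanish at $a$ and at $a_j$. There is thus an isomorphism $A_j\to A$ sending $a_j$ to $a$, and Step 2 gives $|(p-q)(a)|\le C_0\varepsilon$. By Step 4, this bound also holds at the points that are not regular.

**Step 6: gluing.** The set $\tau(X)$ is compact and Hausdorff. For $\omega\in\tau(X)$, let $q_\omega$ be the polynomial from Step 5. The set

$$\tau(X)\setminus\tau\big(\{|p-q_\omega|\ge2C_0\varepsilon\}\big)$$

is an open neighborhood of $\omega$. Choose a finite subcover and a subordinate partition of unity $(\chi_l)$. Then

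$$\Big|p-\sum_l(\chi_l\circ\tau)\,q_{\omega_l}\Big|\le2C_0\varepsilon\quad\text{on }X.$$

By the real Stone–Weierstrass theorem, each $\chi_l\circ\tau$ is a uniform limit of ordinary polynomials in the functions $\tau_L$. By Eq. (8), substituting sufficiently close approximations gives $q\in\mathcal C$ with $|p-q|\le3C_0\varepsilon$ on $X$. Since $C_0$ does not depend on $\varepsilon$, the induction is complete. ∎

### A.3 Proof of Lemma 2

A null or complex section of $V$ need not carry the gradient. We first isolate the part of $V$ on which the linear operations behave like $\sigma'$.

Let $M\subset\operatorname{End}(V)\times\mathbb R$ be the unital associative algebra generated by the pairs $(T_{x,1},\sigma'(x))$. It acts on $V$ through the first component, and we write $\mu$ for the second. Each $m\in M$ is represented by a polynomial of degree one and slope $\mu(m)$.

Choose an idempotent $\pi\in M$ with $\mu(\pi)=1$ whose rank on $V$ is minimal. Put $\mathfrak n=\pi M\pi\cap\ker\mu$. A nonzero idempotent $\pi'\in\mathfrak n$ would give an idempotent $\pi-\pi'$ of smaller rank. By (F3), $\mathfrak n$ is a nilpotent ideal of $\pi M\pi$.

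Make $U=\pi V$ an algebra with the operations $\pi\,t(y_1,\dots,y_n)$, where $t$ ranges over all multilinear terms in the $T_{x,m}$.

If $U$ has no nonzero null or complex section, apply Theorem 2 on the image under $\pi$ of the given compact set. It yields a polynomial $q$, with all terms of degree at least two, such that

$$p(z)=\pi z-q(\pi z)$$

is as small as desired. Written in the operations of $V$, this polynomial has slope one, and we are done.

Otherwise, there is a homomorphism $P_0$ from a subalgebra $S_0\subset U$ onto a nonzero null or complex algebra $A$. We derive a contradiction by constructing a linear or holomorphic channel.

The algebra $\pi M\pi$ acts on $A$, and $\mathfrak nA\ne A$ by nilpotence. Choose a nonzero functional $\lambda_0$ on $A$ that vanishes on $\mathfrak nA$. Take it real-valued in the null case and complex-linear in the complex case. Since $\pi m\pi-\mu(m)\pi\in\mathfrak n$,

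$$\lambda_0P_0(\pi ms)=\mu(m)\,\lambda_0P_0(s)\qquad(m\in M,\ s\in S_0). \tag{9}$$

Let $S\subset V$ be the span of all $t(s_1,\dots,s_n)$ with $t$ multilinear and $s_j\in S_0$. It is a subalgebra of $V$, and $\pi S=S_0$.

**Null case.** Put $P=\lambda_0P_0\pi$ on $S$. This nonzero functional vanishes on the spanning elements with $n\ge2$, and it is given by Eq. (9) on those with $n=1$. Therefore $PT_{x,1}=\sigma'(x)P$ on $S$, and $PT_{x,n}=0$ on $S$ for $n\ge2$. Lemma 4 gives a linear channel.

**Complex case.** Let $\mathcal T$ be the set of maps $S\to S$ of the form $y\mapsto t(y,s_2,\dots,s_n)$, with $t$ multilinear and $s_j\in S_0$. It contains the identity and is closed under composition. Define

$$P:S\to A^{\mathcal T},\qquad (Py)(L)=P_0\pi Ly,\qquad Z=P(S).$$

For $y=t(s_1,\dots,s_n)$, each $(Py)(L)$ is an operation of $A$ with $P_0s_1$ as one of its arguments. Replacing $s_1$ by a preimage of $\mathrm iP_0s_1$ therefore multiplies $Py$ by $\mathrm i$. Thus $Z$ is a finite-dimensional complex vector space.

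For $L'\in\mathcal T$ we have $(PL'y)(L)=(Py)(LL')$, so $L'$ descends to a complex-linear map of $Z$. Fixing all but one argument of $T_{x,n}$ in $S$ gives a real linear combination of elements of $\mathcal T$. Hence every $T_{x,n}$ descends to a complex-multilinear operation on $Z$. By Lemma 4, we obtain a channel with holomorphic maps $k_x$.

Finally, put $\lambda(Py)=\lambda_0\big((Py)(\mathrm{id})\big)$, and let $v=Ps$ for some $s\in S_0$ with $\lambda_0P_0s=1$. Then Eq. (9) gives Eq. (4), so the channel is holomorphic. ∎

### A.4 Proof of Lemma 3

Let $Y=C(K,V)\times\mathbb R$ with the maximum norm. Define $H_x(f,t)=(h_x\circ f,\ \sigma'(x)t)$ for $\|f\|<\rho$. The *signature* of neuron $j$ is

$$y_j=H_{x_j}(u_j,\delta_j)=(h_{x_j}\circ u_j,\ g_j).$$

By Eqs. (2) and (3), a neuron with $c_i=0$ has $(u_i,\delta_i)=\sum_jw_{ij}y_j$.

The derivatives $\hat T_{x,n}$ of $H_x$ at zero act by $T_{x,n}$ on the first component. On the second, they act by $\sigma'(x)$ for $n=1$ and by zero otherwise. Evaluating a polynomial with these operations at $y^\circ=(h_{x_0},\gamma)$ gives

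$$p(y^\circ)=\big(p\circ h_{x_0},\ \gamma\operatorname{sl}(p)\big).$$

Call a finite set $E\subset Y$ *reachable* if, for every accuracy, there is one weak network whose signatures have linear combinations approximating all elements of $E$. A single neuron with free state $x_0$ and loss $\ell(s)=s$ shows that $\{y^\circ\}$ is reachable. Adjoining linear combinations preserves reachability. By polarization and induction on terms, it remains to show that we may adjoin $\hat T_{x,n}(f,\dots,f)$ for any $f\in E$.

Fix a weak network approximating $E$, and let $\tilde f=\sum_j\alpha_jy_j$ approximate $f$. Add neurons $l=1,\dots,n$ with free state $x$ and zero output error. Join new neuron $l$ symmetrically to each old neuron $j$ with weight $lt\alpha_j$.

For small $t$ the network remains weak. As $t\to0$, the old signatures $y_j^{(t)}$ converge to $y_j$, so the earlier approximations persist. In particular, $f_t=\sum_j\alpha_jy_j^{(t)}\to\tilde f$. The signature of new neuron $l$ is exactly

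$$H_x(ltf_t)=\sum_{m=1}^n\frac{(lt)^m}{m!}\,\hat T_{x,m}(f_t,\dots,f_t)+O(t^{n+1}).$$

All feedback from the new neurons is contained in $f_t$, which is the same for every $l$. By the Vandermonde determinant, there are numbers $\eta_l$ such that $\sum_l\eta_ll^m$ is zero for $1\le m<n$ and equals $n!$ for $m=n$. Then

$$t^{-n}\sum_{l=1}^n\eta_lH_x(ltf_t)\longrightarrow\hat T_{x,n}(\tilde f,\dots,\tilde f).$$

Since $\tilde f$ can be taken arbitrarily close to $f$, the enlarged set is reachable. ∎

### A.5 Proof of the last statement of Theorem 1

Take the weak network of Eq. (6), with response $u^0$. Form $m$ disjoint copies and add their losses. Join one probe, with free state $x_0$ and $c_*=0$, to neuron $j$ of every copy with weight $\alpha_j/m$. A solution in which all copies agree satisfies

$$u_j=\sum_kw_{jk}h_{x_k}(u_k)+c_j\beta+\frac{\alpha_j}{m}h_{x_0}(u_*),\qquad u_*=\sum_j\alpha_jh_{x_j}(u_j).$$

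By Eq. (6), there is $\eta>0$ such that $\max_j|u_j-u_j^0(\beta)|\le\eta$ implies $u_j\in B$ and $|u_*|\le\nu$, for all $\beta\in K$. Substitute the second equation into the first. On this neighborhood, we obtain the original contraction plus a term whose size and Lipschitz constant are $O(1/m)$. For large $m$ it has a unique fixed point there, which is continuous in $\beta$ and vanishes at $\beta=0$. Thus $\|u_*\|\le\nu$.

For the full network, use the maximum norm with the probe coordinate divided by $2\Lambda\|\alpha\|_1$. In this norm, both $WG$ and the Jacobian of the right side of Eq. (3) have norm at most

$$\max\big\{\tfrac12,\ \Lambda\kappa+O(1/m)\big\}<1.$$

The network is therefore admissible and its equilibria are stable.

Finally, after eliminating $\delta_*$, Eq. (2) on each copy is an $O(1/m)$ perturbation of the original linear system. Hence $g_*\to\gamma\sum_j\alpha_jg_j=2$, and $g_*\ge1$ for large $m$. ∎
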